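# Finite-Time Blowup and Divergence of the SPIKE Method for Systems of Conservation Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPIKE method of Su, Zhang and Zhao evolves a free-knot linear spline by Tikhonov-regularized residual minimization. For scalar conservation laws, the regularization prevents blowup. We show that this fails for systems, already in continuous time.

For the planar Euler equations with a transverse velocity and $1<\gamma\le3$, SPIKE blows up in finite time from steady shear flows of arbitrarily small amplitude and a wavelength of four cells. This holds for all positive regularization parameters, and we determine the order of the blowup time. With $N$ knots, an amplitude penalty of order $N^{-3}$ and a bounded position penalty, SPIKE diverges along a subsequence for a generic fixed continuous shear flow of zero mean. Finally, for a quadratic wave system, no parameter rule with amplitude penalty $o(N)$ makes the zero state stable.

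## 1. Introduction

We study the numerical approximation of hyperbolic systems on $\mathbb T=\mathbb R/\mathbb Z$,
$$\partial_tq+\partial_xf(q)=0,\qquad q(\cdot,0)=q_0,$$
where $f$ is smooth on an open convex set $\mathcal U\subset\mathbb R^d$.

The Stable Physics-Informed Kernel Evolution (SPIKE) method [1] represents $q$ by a linear spline with $N$ moving knots. The parameter velocities minimize the squared residual plus two penalties, with weight $\lambda_a$ for the amplitudes and $\lambda_x$ for the positions.

For a two-knot solution of Burgers' equation, [1] argues that the parameters blow up when $\lambda_a=0$ and remain bounded when $\lambda_a>0$. It presents this as the general role of the regularization and applies the method to gas dynamics. We ask how far this stabilizing effect extends.

### 1.1. Earlier Work

The revised version of [1] reports amplitude bounds for scalar laws. Without penalties, SPIKE is the unpenalized moving finite element method of Miller and Miller [2]. Feischl, Lasser, Lubich and Nick [3] bound the error of general regularized parametric evolutions in terms of their defect. Their basic estimate assumes a one-sided Lipschitz condition, which $-\partial_xf(q)$ does not satisfy in general.

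Nonlinear instability on fixed grids is classical. The idea of seeking a closed subsystem of a few short waves goes back to Phillips [4], and was developed by Fornberg [5] and by Briggs, Newell and Sarie [6]. We use this idea too. For systems, Baiti, Bressan and Jenssen [7] showed that the Godunov scheme can amplify total variation without bound. Local linear instabilities of entropy-stable schemes are studied in [8, 9].

These results do not settle the question for SPIKE. Its exact integration excludes blowup for scalar laws, its penalty slows short waves, and its knots can contract into layers that remove energy from the solution. A counterexample must overcome all three effects. We know of no earlier blowup result for SPIKE with positive regularization.

### 1.2. Our Contribution

All results concern the continuous-time method with the uniform initialization of [1]. The first two concern the Euler equations with a transverse velocity and $1<\gamma\le 3$.

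- **Blowup for every regularization (Theorem 3.1).** Let $4\mid N$. From a steady shear flow of amplitude $\varepsilon$ and wavelength $4/N$, SPIKE blows up at a time of order $(1+\lambda_aN^3)/(N\varepsilon)$, uniformly in $\lambda_x$. For the parameters used in [1], the knot redistribution proposed there is never triggered.
- **Divergence for a fixed flow (Theorem 4.1).** Suppose $\lambda_a\asymp N^{-3}$ and $\lambda_x\le1$. For a generic continuous shear profile of zero mean, the $L^1$ norm of the numerical solution tends to infinity along a subsequence, at times tending to zero.
- **No stable parameter rule (Theorem 5.1).** We give a system of eight real equations for which the following holds whenever $\lambda_a=o(N)$, with arbitrary $\lambda_x$. There are smooth exact solutions tending uniformly to zero whose SPIKE approximations tend to infinity.

In contrast, SPIKE has global solutions whenever the system has a positive definite quadratic entropy (Proposition 2.2). Thus "quadratic" cannot be weakened to "strictly convex". The three-equation Euler system tested in [1] has no transverse velocity, and our counterexamples do not cover it.

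Section 2 recalls the method. Sections 3, 4 and 5 prove the three theorems, and Section 6 concludes.

## 2. SPIKE Method

### 2.1. Representation and Evolution

Let $\varphi(x)=\frac12\{x\}^2-\frac12\{x\}+\frac1{12}$, where $\{x\}$ is the fractional part, and let $\bar q_0$ be the mean of $q_0$. The numerical solution is
$$q=\bar q_0+\sum_{i=1}^Na_i\varphi(x-x_i),\qquad a_i\in\mathbb R^d,\qquad\sum_ia_i=0 .$$
This is a linear spline. For distinct knots, $a_i=\partial_xq(x_i^-)-\partial_xq(x_i^+)$. The velocities minimize
$$J=\int_{\mathbb T}|\partial_tq+\partial_xf(q)|^2\,dx+\lambda_a\sum_i|\dot a_i|^2+\lambda_x\sum_i\dot x_i^2\tag{2.1}$$
subject to $\sum_i\dot a_i=0$. Initially $x_i=i/N$, and $q$ is the interpolant of $q_0$ plus the constant that restores the mean $\bar q_0$.

**Proposition 2.1.** *Let $\lambda_a,\lambda_x>0$. The minimizer is a locally Lipschitz function of $(\bar q_0,a,x)$ wherever $q(\mathbb T)\subset\mathcal U$.*

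*Proof.* The penalties make the normal equations positive definite. Their coefficients involve inner products of translates of $\varphi$ and $\varphi'$, with each other and with $\partial_xf(q)$. For a periodic Lipschitz function $h$, integration by parts gives
$$\int\varphi'(x-\xi)h'(x)\,dx=h(\xi)-\int h,\qquad\int\varphi(x-\xi)h'(x)\,dx=-\int\varphi'(x)h(x+\xi)\,dx .$$
Take $h=f(q)$ or a translate of $\varphi$. Since $\varphi$ is Lipschitz, all coefficients are locally Lipschitz in the parameters. ∎

The evolution therefore has a unique maximal solution, which depends continuously on the data.

If $\psi$ is a spline with the current knots and amplitudes $b_i$, optimality in $\dot a$ gives
$$\int(\partial_tq+\partial_xf(q))\cdot\psi\,dx+\lambda_a\sum_i\dot a_i\cdot b_i=0 .\tag{2.2}$$
The mean of $\psi$ is immaterial, because the residual has mean zero.

**Proposition 2.2.** *Let $\mathcal U=\mathbb R^d$ and $\lambda_a,\lambda_x>0$. Suppose that $Sf'(q)$ is symmetric for all $q$, with a constant symmetric positive definite matrix $S$. Then*
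$$\int q\cdot Sq\,dx+\lambda_a\sum_ia_i\cdot Sa_i$$
*is conserved, and the SPIKE solution is global.*

*Proof.* Write $Sf=\nabla\Psi$. Then $\int Sq\cdot\partial_xf(q)=-\int\partial_x\Psi(q)=0$, so (2.2) with $\psi=Sq$ gives the conservation law. The parameters thus remain in a compact set. ∎

The scalar case overlaps with the amplitude bounds in the revised version of [1], and we do not claim it as new.

### 2.2. Symmetry and Grid Units

Let $\Pi$ be an orthogonal map with $f(\Pi q)=\pm\Pi f(q)$. The transformation $q(x)\mapsto\Pi q(c\pm x)$, with the corresponding change of knots, preserves (2.1). By uniqueness, any such symmetry of the initial parameters persists in time, with the same relabeling of the knots.

We often work in *grid units*, in which $x$ and $t$ are multiplied by $N$ and $a_i$ denotes the negative slope jump in the new variable. Up to a constant factor, $J$ becomes
$$\int_0^N|\partial_tq+\partial_xf(q)|^2dx+\Lambda\sum_i|\dot a_i|^2+\Lambda_x\sum_i\dot x_i^2,\qquad\Lambda=\lambda_aN^3,\quad\Lambda_x=\frac{\lambda_x}N .\tag{2.3}$$

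## 3. Blowup for the Euler Equations

Consider two-dimensional gas flow that depends only on $x$. With normal momentum $m$ and transverse momentum $n$, the state and flux are
$$q=(\rho,m,n,E),\qquad f(q)=\Big(m,\ \frac{m^2}\rho+p,\ \frac{mn}\rho,\ \frac{(E+p)m}\rho\Big),\qquad p=\kappa\Big(E-\frac{m^2+n^2}{2\rho}\Big).$$
Here $\kappa=\gamma-1\in(0,2]$ and $\mathcal U=\{\rho>0\}$.

Fix $p_0>0$. For any profile $w(x)$, the *shear flow*
$$q^w=\big(1,\ 0,\ w,\ p_0/\kappa+w^2/2\big)$$
has constant flux $(0,p_0,0,0)$ and zero entropy flux. It is therefore a steady entropy solution.

**Theorem 3.1.** *Let $1<\gamma\le3$, $4\mid N$ and $\lambda_a,\lambda_x,\varepsilon>0$. Start SPIKE from $q^w$ with*
$$w(x)=\sqrt2\,\varepsilon\sin(\pi Nx/2+\pi/4).$$
*Its maximal existence time $T$ satisfies*
$$c\,\frac{1+\lambda_aN^3}{N\varepsilon}\le T\le C\,\frac{1+\lambda_aN^3}{N\varepsilon},$$
*where $c,C>0$ depend only on $\gamma$. As $t\uparrow T$, we have $\|m\|_{L^1}\to\infty$ and $\int p\,dx\to-\infty$.*

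We reduce the evolution to two amplitudes and one knot position. The amplitude equations can be solved for any knot motion, so it then suffices to confine the knot.

### 3.1. Reduction by Symmetry

The nodal values of $w$ repeat the pattern $\varepsilon,\varepsilon,-\varepsilon,-\varepsilon$. Every nodal value of $E$ equals its mean $p_0/\kappa+\varepsilon^2/2$. The initialization therefore adds no constant.

Use grid units, and put the origin midway between two adjacent knots where $n=\varepsilon$. The initial parameters, and hence the solution, are invariant under
$$q(x)\mapsto(\rho,-m,n,E)(-x),\qquad q(x)\mapsto(\rho,-m,-n,E)(2-x).$$
The knots are thus $2j\pm\delta(t)$ with $j\in\mathbb Z$. We work on the maximal interval where $0<\delta<1$, and write $\sigma=1-\delta$.

By symmetry, each of the splines $\rho$ and $E$ takes a single value at all knots. Their means are conserved, so both are constant in space and time. On $[0,1]$ the other components are
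$$(m,n)=\begin{cases}(-\alpha\sigma x,\ \beta\sigma),&0\le x\le\delta,\\ (-\alpha\delta(1-x),\ \beta(1-x)),&\delta\le x\le1.\end{cases}$$
The knot at $\delta$ has amplitude $(0,-\alpha,\beta,0)$. Initially $(\alpha,\beta,\delta)=(0,2\varepsilon,\frac12)$.

Put $b=2-\kappa\ge0$. Up to a constant, the fluxes of $m$ and $n$ are $\frac12(bm^2-\kappa n^2)$ and $mn$. Their residuals are $(-xR_1,R_3)$ on $(0,\delta)$ and $(1-x)(-R_2,R_4)$ on $(\delta,1)$, where
$$\begin{aligned}R_1&=\sigma\dot\alpha-\alpha\dot\delta-b\alpha^2\sigma^2,&R_2&=\delta\dot\alpha+\alpha\dot\delta+b\alpha^2\delta^2-\kappa\beta^2,\\R_3&=\sigma\dot\beta-\beta\dot\delta-\alpha\beta\sigma^2,&R_4&=\dot\beta+2\alpha\beta\delta .\end{aligned}$$
The residuals of $\rho$ and $E$ do not depend on $(\dot\alpha,\dot\beta,\dot\delta)$. Hence these three velocities minimize
$$J_0=\frac{\delta^3}3R_1^2+\frac{\sigma^3}3R_2^2+\delta R_3^2+\frac{\sigma^3}3R_4^2+\Lambda(\dot\alpha^2+\dot\beta^2)+\Lambda_x\dot\delta^2 .\tag{3.1}$$

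### 3.2. Amplitude Dynamics

Define
$$P(\delta)=\Lambda+\frac{\delta^2\sigma^2}3,\qquad Q(\delta)=\Lambda+\delta\sigma^2+\frac{\sigma^3}3 .$$
Then $P'=\frac23\delta\sigma(\sigma-\delta)$ and $Q'=-2\delta\sigma$. The optimality conditions for $\dot\alpha$ and $\dot\beta$ read
$$P\dot\alpha+\tfrac12P'\alpha\dot\delta=\tfrac\kappa3\delta\sigma^3\beta^2,\qquad Q\dot\beta+\tfrac12Q'\beta\dot\delta=\tfrac13\delta\sigma^3\alpha\beta .\tag{3.2}$$

In the variables $X=\sqrt P\,\alpha$ and $Y=\sqrt Q\,\beta$, the knot velocity disappears:
$$\dot X=\kappa\omega Y^2,\qquad\dot Y=\omega XY,\qquad\omega=\frac{\delta\sigma^3}{3\sqrt P\,Q}.$$
The initial values are $X=0$ and $Y=Y_0:=2\varepsilon\sqrt{\Lambda+1/6}$. Therefore
$$X=\sqrt\kappa\,Y_0\tan\Theta,\qquad Y=\frac{Y_0}{\cos\Theta},\qquad\Theta(t)=\sqrt\kappa\,Y_0\int_0^t\omega\,ds .\tag{3.3}$$
In particular,
$$\alpha\ge0,\qquad\beta>0,\qquad\alpha^2/\beta^2\le\kappa Q/P .\tag{3.4}$$

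The amplitudes blow up if $\Theta$ reaches $\pi/2$. This could only be avoided by a collapsing cell, which would make $\omega$ small. We now exclude that possibility.

### 3.3. Knot Dynamics

**Proposition 3.2.** *Throughout the evolution,*
$$\delta_*:=\frac\kappa{16}\sqrt{\frac\Lambda{1+\Lambda}}\le\delta(t)\le\frac12 .$$

*Proof.* Minimizing (3.1) over $(\dot\alpha,\dot\beta)$ leaves a strictly convex quadratic function of $\dot\delta$. Its derivative at $\dot\delta=0$ is $2F$, where
$$F=\frac\alpha3(\sigma^3R_2-\delta^3R_1)-\beta\delta R_3 .$$
By (3.2), this expression is evaluated at
$$\dot\delta=0,\qquad \dot\alpha=\frac{\kappa\delta\sigma^3\beta^2}{3P},\qquad \dot\beta=\frac{\delta\sigma^3\alpha\beta}{3Q}.$$
The actual velocity $\dot\delta$ has the sign of $-F$, whatever the value of $\Lambda_x$. Substitution gives
$$\sigma^3R_2-\delta^3R_1=b\alpha^2\delta^2\sigma^2-\kappa\beta^2\sigma^2\Big(\delta+(1-2\delta)\frac\Lambda P\Big),\qquad-R_3=\alpha\beta\sigma^2\Big(1-\frac{\delta\sigma^2}{3Q}\Big).$$
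Thus $F=\frac13\alpha\beta^2\sigma^2B$, with
$$B=b\delta^2\frac{\alpha^2}{\beta^2}+\delta\Big(3-\frac{\delta\sigma^2}Q\Big)-\kappa\Big(\delta+(1-2\delta)\frac\Lambda P\Big).\tag{3.5}$$

If $\delta\ge\frac12$, then $\delta\sigma^2\le Q$ gives $B\ge(2-\kappa)\delta\ge0$. Hence $\dot\delta\le0$ there.

If $\delta\le\frac12$, use (3.4), $Q\le\Lambda+\frac13$ and $P\le\Lambda+\frac13\delta^2$ to obtain
$$PB\le b\kappa\delta^2\big(\Lambda+\tfrac13\big)+(3-\kappa)\delta\big(\Lambda+\tfrac13\delta^2\big)-\kappa(1-2\delta)\Lambda .\tag{3.6}$$
Since $b\kappa\le1$ and $\kappa\le2$, the right side is at most $(8\delta-\kappa)\Lambda+\delta^2$. For $\delta\le\delta_*$ this is at most $-\kappa\Lambda/2+\kappa^2\Lambda/256<0$. Hence $\dot\delta\ge0$ there.

As $\delta(0)=\frac12$, the knot stays in $[\delta_*,\frac12]$. ∎

### 3.4. Blowup Time

*Proof of Theorem 3.1.* On $[\delta_*,\frac12]$ we have $\frac12\le\sigma\le1$ and $\Lambda+\frac16\le Q\le\Lambda+\frac13$. By monotonicity of $r\mapsto r/\sqrt{\Lambda+cr^2}$ for $c>0$,
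$$\frac\delta{\sqrt P}\ge\frac{\delta_*}{\sqrt{\Lambda+\delta_*^2}}\ge\frac\kappa{16\sqrt{2(1+\Lambda)}},\qquad\frac{\delta\sigma}{\sqrt P}\le\frac1{4\sqrt{\Lambda+1/48}} .$$
Hence $\omega\asymp(1+\Lambda)^{-3/2}$ and $\dot\Theta\asymp\varepsilon/(1+\Lambda)$, with constants depending only on $\gamma$.

While $\Theta$ stays away from $\pi/2$, the parameters are bounded and $\rho\equiv1$, so the solution continues. It therefore ends exactly when $\Theta=\pi/2$, at a grid time comparable to $(1+\Lambda)/\varepsilon$. Dividing by $N$ gives the bounds on $T$.

On the original torus, $\|m\|_{L^1}=\alpha\delta\sigma/2$, which tends to infinity. Since $\rho$ and $E$ are constant, $\int p\,dx\to-\infty$. ∎

**Remark 3.3 (Mechanism).** The symmetry prevents the numerical density and energy from responding to compression. With these two variables frozen, the flux Jacobian for $(m,n)$ has eigenvalues $\pm i\sqrt\kappa\,n$ at $m=0$. On this invariant set, SPIKE discretizes an initial value problem that is not hyperbolic.

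**Remark 3.4 (Refinement).** If $\lambda_aN^2\to0$, choose $\varepsilon=(N^{-1}+\lambda_aN^2)^{1/2}$. The exact solutions then converge uniformly to a gas at rest, while the numerical blowup times tend to zero.

**Remark 3.5 (The parameters of [1]).** Take $\gamma=1.4$, $N=500$ and $\lambda_a=10^{-7}$, so that $\Lambda=12.5$. For $\delta\le0.1$, inequality (3.6) gives $PB\le0.003-0.0536\Lambda<0$. Hence $0.1\le\delta\le0.5$, and
$$N_{\rm eff}:=\Big(\sum_i|x_{i+1}-x_i|^2\Big)^{-1}=\frac N{2(\delta^2+\sigma^2)}\ge\frac N{1.64}>0.6N .$$
The redistribution threshold $0.6N$ suggested in [1] is never reached.

Moreover $\delta\sigma^3\ge\frac1{16}$, so $\omega\ge4.5\cdot10^{-4}$ and $\dot\Theta\ge\varepsilon/500$. Thus $T\le\pi/(2\varepsilon)$. For $\varepsilon=\frac13$, blowup occurs before the final time $5$ of the Euler experiment in [1].

**Remark 3.6 (Weights).** The revised version of [1] allows a weighted norm on the state space. With zero reference speeds for the knots, no positive diagonal weight prevents blowup. Such a weight leaves (3.2) unchanged and multiplies the middle term of (3.5) by a positive constant. By (3.4), we still have $B<0$ near $\delta=0$ and $B>0$ near $\delta=1$. Hence $\omega$ stays bounded below.

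## 4. Divergence for a Fixed Shear Flow

The data in Theorem 3.1 depend on $N$. We now remove this dependence in the regime $\Lambda\asymp1$, where the amplitude penalty and the residual have comparable weight at the grid scale.

Let $\mathcal X$ be the space of continuous real functions on $\mathbb T$ with zero mean, equipped with the supremum norm.

**Theorem 4.1.** *Let $1<\gamma\le3$. Suppose that $\lambda_a(N)N^3$ stays between two positive constants and that $0<\lambda_x(N)\le1$. For every $w$ in a dense $G_\delta$ subset of $\mathcal X$, there are $N_k\to\infty$ and $t_k\to0$ such that the SPIKE solution $q_{N_k}$ with datum $q^w$ exists on $[0,t_k]$ and*
$$\|q_{N_k}(t_k)\|_{L^1}\to\infty,\qquad\min_{[0,t_k]}N_{\rm eff}/N_k\to1 .$$

A state with $\rho>0$ and $p\ge0$ is bounded in $L^1$ by its mass and energy, so the numerical pressure must become negative. By the second limit, redistribution at any fixed threshold $N_{\rm eff}/N<1$ does not intervene.

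The proof modulates the solution of Section 3 slowly in space and then uses the classical Baire argument for condensation of singularities. Knots with tiny amplitudes can move very fast, so we also add a weak background oscillation that keeps every amplitude away from zero.

### 4.1. Stability in Nodal Variables

Use grid units. For distinct knots, describe the spline by
$$z_j=(x_j-j,\ q_j),\qquad q_j=q(x_j),\qquad j\in\mathbb Z.$$
We may minimize (2.3) over all periodic $\dot z$. This frees the mean of $q$, but the minimizer keeps it constant because $\int\partial_xf(q)=0$.

The normal equations take the form
$$\mathbb M(z)\dot z=\mathbb F(z).\tag{4.1}$$
The matrix $\mathbb M$ is symmetric and block pentadiagonal. Row $j$ of $\mathbb M$ and $\mathbb F$ depends smoothly on $z_{j-2},\dots,z_{j+2}$ and $(\Lambda,\Lambda_x)$. The formula is independent of $j$ and $N$, and involves only differences of positions. We may therefore regard (4.1) as an equation in $\ell^\infty(\mathbb Z;\mathbb R^5)$ that commutes with index shifts.

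Call $z$ *$L$-regular* if, for all $j$,
$$L^{-1}\le x_{j+1}-x_j\le L,\qquad|q_j|\le L,\qquad\rho_j\ge L^{-1},\qquad|a_j|\ge L^{-1}.$$
Call it *regular* if this holds for some $L$.

**Proposition 4.2.** *For $L$-regular $z$ and $0\le\Lambda,\Lambda_x\le L$, the inverse $\mathbb M^{-1}$ is bounded on $\ell^\infty$. On this set, $V=\mathbb M^{-1}\mathbb F$ is Lipschitz in $(z,\Lambda,\Lambda_x)$. The constants depend only on $L$ and $\gamma$.*

*Proof.* Let $s_j$ be the slope on $(x_j,x_{j+1})$. On this cell $\partial_tq$ is affine, and
$$\int_{x_j}^{x_{j+1}}|\partial_tq|^2dx\ge\frac{x_{j+1}-x_j}6\Big(|\dot q_j-s_j\dot x_j|^2+|\dot q_{j+1}-s_j\dot x_{j+1}|^2\Big).$$
The two one-sided values of $\partial_tq$ at $x_j$ differ by $a_j\dot x_j$. They therefore control $\dot x_j$, and then $\dot q_j$. Thus $cI\le\mathbb M\le CI$ on $\ell^2$.

We pass to $\ell^\infty$ by the standard polynomial argument for band matrices [10]. The matrix $(I-\mathbb M/C)^k$ has at most $4k+1$ nonzero blocks in each row, each of norm at most $(1-c/C)^k$. Hence
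$$\mathbb M^{-1}=C^{-1}\sum_{k\ge0}(I-\mathbb M/C)^k$$
converges in the operator norm of $\ell^\infty$.

The local coefficients are smooth near a compact set, so $\mathbb M$ and $\mathbb F$ are bounded and Lipschitz. The identity $\mathbb M_1^{-1}-\mathbb M_2^{-1}=\mathbb M_1^{-1}(\mathbb M_2-\mathbb M_1)\mathbb M_2^{-1}$ completes the proof. ∎

### 4.2. Periodic Reference Solutions

Fix $\Lambda=\Lambda_\infty>0$ and $\Lambda_x=0$. Let $e_j=\sqrt2\sin(\pi j/2+\pi/4)\in\{\pm1\}$. For $W\in\mathbb R$ and $A>0$, let $Z^{W,A}$ be the 4-periodic solution of (4.1) with initial values
$$x_j=j,\qquad q_j=q^{W+Ae_j}.$$

**Proposition 4.3.**

1. *There is $T_1\in(0,\infty)$ such that $Z^{0,A}$ is regular on $[0,T_1/A)$. Its spatial average of $|m|$ tends to infinity as $t\uparrow T_1/A$, and its cells have length at most $2$.*
2. *Fix $\tau,W_0>0$. For all sufficiently small $\eta>0$ and all $|W|\le W_0$, the solution $Z^{W,\eta}$ exists and is regular on $[0,\tau]$. Its cell lengths tend to $1$ uniformly as $\eta\to0$.*

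*Proof.* (1) At regular states, Proposition 4.2 gives strict convexity and uniqueness even when $\Lambda_x=0$. The argument of Section 3 thus applies with $\varepsilon=A$. By (3.3) and Proposition 3.2, $\beta$ and the cell lengths are bounded below, so regularity persists until blowup.

When $\Lambda_x=0$, problem (3.1) is invariant under
$$(\alpha,\beta,\delta)(t)\mapsto(r\alpha(rt),\,r\beta(rt),\,\delta(rt)),\qquad r>0.$$
The blowup time is therefore proportional to $1/A$.

(2) Write $q=q^W+\eta u$. Since $\Lambda_x=0$, dividing (2.3) by $\eta^2$ shows that $u$ follows the SPIKE evolution for the flux
$$f_\eta(u)=\eta^{-1}\big(f(q^W+\eta u)-f(q^W)\big).$$
This flux extends smoothly to $\eta=0$, with $f_0(u)=f'(q^W)u$. The initial values are $u_j=(0,0,e_j,We_j+\eta/2)$.

Because $f(q^W)$ does not depend on $W$, the vector $(0,0,1,W)$ lies in the kernel of $f'(q^W)$. For $\eta=0$ the initial state is therefore an equilibrium. Its amplitudes $2e_j(0,0,1,W)$ are nonzero, so the finite-dimensional equation is smooth near it. Continuous dependence on $(W,\eta)$ and compactness of $[-W_0,W_0]$ give the claim. ∎

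### 4.3. Proof of Theorem 4.1

For $K\in\mathbb N$, let $\mathcal O_K$ be the set of $w\in\mathcal X$ with the following property. For some $N>K$ and $t<1/K$, the solution with datum $q^w$ exists on $[0,t]$ and
$$\|q_N(t)\|_{L^1}>K,\qquad\max_{[0,t]}N/N_{\rm eff}<1+1/K .$$
By Proposition 2.1, $\mathcal O_K$ is open. By Baire's theorem, it suffices to show that it is dense.

**Choice of data.** Every function in $\mathcal X$ has a zero. We can flatten it near that zero and correct its mean elsewhere, with an arbitrarily small change. So fix $w_1\in\mathcal X$ that vanishes on an interval, and fix $\varepsilon>0$.

Choose a continuous $\chi:\mathbb T\to[0,1]$, supported in that interval, with $|\operatorname{supp}\chi|<1/(10K)$ and $\chi=1$ on an interval $I$. Restrict $N$ to a sequence of multiples of $4$ along which $\Lambda\to\Lambda_\infty\in(0,\infty)$. Note that $\Lambda_x\to0$.

By Proposition 4.3(1), choose $\tau<T_1/\varepsilon$ so that the average of $|m|$ in $Z^{0,\varepsilon}(\tau)$ exceeds $2K/|I|$. Then choose $\eta<\varepsilon$ by Proposition 4.3(2) with $W_0=\|w_1\|_\infty$, so small that the squared cell lengths stay below $1+1/(2K)$. Set
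$$A(x)=\eta+(\varepsilon-\eta)\chi(x),\qquad w_N(x)=w_1(x)+\sqrt2A(x)\sin(\pi Nx/2+\pi/4)-c_N,$$
where $c_N$ makes the mean zero. By the Riemann–Lebesgue lemma, $c_N\to0$. Hence $\|w_N-w_1\|_\infty<2\varepsilon$ for large $N$.

**An approximate solution.** At each $y\in\mathbb T$, either $w_1(y)=0$ or $A(y)=\eta$. By Proposition 4.3,
$$Z(y,t):=Z^{w_1(y),A(y)}(t)$$
is defined and regular on $\mathbb T\times[0,\tau]$. By continuous dependence and compactness, $Z$ and $\partial_tZ$ are uniformly continuous, and $Z$ is $L$-regular for a single $L>\Lambda_\infty$.

Define the $N$-periodic sequence $\tilde z_j(t)=Z_j(j/N,t)$. For $|i-j|\le2$, the difference $\tilde z_i(t)-Z_i(j/N,t)$ and its time derivative tend to zero uniformly as $N\to\infty$. Hence $\tilde z$ is $2L$-regular for large $N$.

Each row of (4.1) is local and $(\Lambda,\Lambda_x)\to(\Lambda_\infty,0)$. Thus $\tilde z$ satisfies (4.1), with the actual parameters, up to an error $o(1)$ in $\ell^\infty$. Proposition 4.2 gives
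$$\sup_{[0,\tau]}\big\|\dot{\tilde z}-V(\tilde z)\big\|_{\ell^\infty}\to0 .$$

**Comparison.** Let $z$ be the SPIKE solution with datum $q^{w_N}$. The means of $w_N$ and $w_N^2$ tend to $0$ and $\int(w_1^2+A^2)$, whether they are taken over $\mathbb T$ or over the grid. The constant added at initialization therefore tends to zero, and $\|z(0)-\tilde z(0)\|_{\ell^\infty}\to0$.

A fixed $\ell^\infty$ neighborhood of $\tilde z(t)$ consists of $3L$-regular states. By Proposition 4.2 and Gronwall's inequality, $z$ exists on $[0,\tau]$ for large $N$, and
$$\sup_{[0,\tau]}\|z-\tilde z\|_{\ell^\infty}\to0 .$$

At the physical time $\tau/N$ we thus have $\int_I|m|\,dx>K$ for large $N$. Finally, $N/N_{\rm eff}$ is the mean squared cell length in grid units, so
$$\frac N{N_{\rm eff}}\le1+\frac1{2K}+\frac4{10K}+o(1)<1+\frac1K .$$
Hence $w_N\in\mathcal O_K$ for large $N$. Since $\varepsilon$ was arbitrary, $\mathcal O_K$ is dense. ∎

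## 5. Instability Under Arbitrary Parameter Rules

If $\lambda_a$ is fixed, the blowup time in Theorem 3.1 grows with $N$. One might hope that strong regularization restores stability on bounded time intervals. For general systems it does not, because the penalty changes the dispersion relation and creates resonances between longer waves. The mechanism is the phase matching known from second-harmonic generation [11].

Consider, for $q=(u_1,u_2,u_3,u_4)\in\mathbb C^4\cong\mathbb R^8$, the flux
$$f(q)=(u_2,\ u_1,\ 2u_4+3u_1u_2,\ 2u_3).\tag{5.1}$$
For smooth solutions, the variables
$$\tilde u_3=u_3+\tfrac12(u_1^2+u_2^2),\qquad\tilde u_4=u_4+2u_1u_2$$
satisfy $\partial_t\tilde u_3+2\partial_x\tilde u_4=0$ and $\partial_t\tilde u_4+2\partial_x\tilde u_3=0$. The system is thus equivalent to two linear wave equations.

Smooth solutions are global, and $\|q(t)\|_\infty\le C\|q_0\|_\infty$ when $\|q_0\|_\infty\le1$. The entropy $|u_1|^2+|u_2|^2+|\tilde u_3|^2+|\tilde u_4|^2$ is strictly convex near the origin.

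**Theorem 5.1.** *Let $\lambda_a(N),\lambda_x(N)>0$ be arbitrary, subject to $\lambda_a(N)/N\to0$. For the flux (5.1) there are analytic data $q_{0,N}$ whose exact solutions tend to zero uniformly on $\mathbb T\times[0,\infty)$, while the SPIKE solutions satisfy*
$$\|q_N(t)\|_{L^1}\to\infty\qquad\text{for every }0<t\le1/600 .$$

*Proof.* **Reduction.** Take $q_0=(\varepsilon e^{2\pi ikx},0,0,0)$ with $1\le k<N/4$, and put $\vartheta=2\pi k/N$. In grid units the solution is invariant under
$$q(x)\mapsto(\bar u_1,-\bar u_2,\bar u_3,-\bar u_4)(-x),\qquad q(x)\mapsto\operatorname{diag}(e^{-i\vartheta},e^{-i\vartheta},e^{-2i\vartheta},e^{-2i\vartheta})\,q(x+1),$$
where the bar denotes complex conjugation. The first symmetry fixes the knot at $0$, and the second then fixes every knot. The nodal values are
$$(U_1e^{ij\vartheta},\ U_2e^{ij\vartheta},\ U_3e^{2ij\vartheta},\ U_4e^{2ij\vartheta}).$$

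Define
$$M(\xi)=\frac{2+\cos\xi}3+4\Lambda(1-\cos\xi)^2,\qquad\Omega(\xi)=\frac{\sin\xi}{M(\xi)},$$
and write $\Omega_1=\Omega(\vartheta)$, $\Omega_2=\Omega(2\vartheta)$. Apply (2.2), in grid units, with the hat function at $0$. Its flux term is $\int_0^1f(q)-\int_{-1}^0f(q)$, and we obtain
$$\dot U_1=-i\Omega_1U_2,\quad\dot U_2=-i\Omega_1U_1,\quad\dot U_3=-2i\Omega_2U_4-2i\Gamma U_1U_2,\quad\dot U_4=-2i\Omega_2U_3,$$
with $\Gamma=(\sin\vartheta+\sin2\vartheta)/M(2\vartheta)$. Hence $U_1=\varepsilon\cos\Omega_1t$ and $U_2=-i\varepsilon\sin\Omega_1t$. The sum $\zeta=U_3+U_4$ satisfies
$$\dot\zeta+2i\Omega_2\zeta=-\varepsilon^2\Gamma\sin(2\Omega_1t),\qquad\zeta(0)=0 .\tag{5.2}$$

**A resonant frequency.** For $0<\xi<\pi/2$ and $c=\cos\xi$, the condition $\Omega(2\xi)=\Omega(\xi)$ is equivalent to
$$\frac{4c-1}3=8\Lambda(1-c)^2(2c^2+3c+2).$$
By the intermediate value theorem it has a root $c=\cos\xi_*\in(\frac14,1)$. At this root $\Lambda(1-c)^2\le\frac1{16}$. Consequently
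$$M(\xi)\le\tfrac54,\qquad M(2\xi)\le5\qquad(0<\xi\le\xi_*).\tag{5.3}$$

If $c\ge\frac12$, then also $\Lambda(1-c)^2\ge\frac1{168}$. Since $1-c\le\xi_*^2/2$, we have in all cases $\xi_*\ge\min\{1,(42\Lambda)^{-1/4}\}$.

Choose $k=\lfloor N\xi_*/(2\pi)\rfloor$. Then $k\to\infty$, because
$$N\xi_*\ge\min\big\{N,\ (N/(42\lambda_a))^{1/4}\big\}.$$

**Growth.** We have $M\ge\frac13$ and
$$|M'(\xi)\sin\xi|\le\tfrac13+16\Lambda(1-\cos\xi)^2\le4M(\xi).$$
Hence $|\Omega'|\le15$ for every $\Lambda$. Since $0\le\xi_*-\vartheta<2\pi/N$, it follows that $|\Omega_2-\Omega_1|\le90\pi/N$.

Let $\tau=Nt$ with $t\le1/600$, so that $2|\Omega_2-\Omega_1|\tau\le1$. Solving (5.2) and using $\cos1>\frac12$ gives
$$|\zeta(\tau)|=\frac{\varepsilon^2\Gamma}2\left|\int_0^\tau\big(e^{2i(\Omega_2-\Omega_1)s}-e^{2i(\Omega_2+\Omega_1)s}\big)ds\right|\ge\frac{\varepsilon^2\Gamma}2\Big(\frac\tau2-\frac1{\Omega_1}\Big).$$
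By (5.3) and $\sin\vartheta\ge4k/N$, we have $\Gamma\ge4k/(5N)$ and $\Omega_1\ge16k/(5N)$. Therefore $|\zeta(\tau)|\ge\varepsilon^2(kt-1)/5$.

A complex affine function whose end values both have modulus $r$ has mean modulus at least $r/2$. Applying this to $u_3$ and $u_4$ on each cell yields
$$\|q_N(t)\|_{L^1}\ge\frac{|\zeta(\tau)|}4\ge\frac{\varepsilon^2(kt-1)}{20}.$$
The choice $\varepsilon=k^{-1/3}$ proves the theorem. ∎

## 6. Conclusions

Tikhonov regularization gives SPIKE global solutions when the system has a positive definite quadratic entropy. For the Euler equations with a transverse velocity, it only delays the blowup of our shear flows, by a factor of order $1+\lambda_aN^3$. For the wave system (5.1), no rule with $\lambda_a=o(N)$ is stable.

The proofs suggest changing the variables, as Hughes, Franca and Mallet did for finite elements [12]. Let $\mathcal H$ be an entropy with positive definite Hessian. Represent $\mathcal H'(q)$ by the spline, with a free unpenalized mean, and measure the residual $r$ by $\int r\cdot\mathcal H''(q)r\,dx$. Then (2.2) still holds, and the choice $\psi=\mathcal H'(q)$ shows that
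$$\int\mathcal H(q)\,dx+\frac{\lambda_a}2\sum_i|a_i|^2$$
is conserved while the solution exists. We make no convergence claim for this variant.

Three questions remain open: whether blowup occurs for the three-equation Euler system, whether Theorem 4.1 holds outside the regime $\lambda_a\asymp N^{-3}$, and whether its generic continuous profile can be replaced by a smooth one.
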